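\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\def\IR{{\mathbb R}}

\begin{document}

\title{From Asymptotic to Finite-time Stability: An Integrability Threshold for Causal Modifications in Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast a globally asymptotically stable system must converge for a general-purpose modification to make it converge in finite time. A modification may use memory and derivatives of any order, provided that it measures the vector field only along its own path and covers a finite distance in finite time. Consider the globally asymptotically stable, globally Lipschitz $C^1$ systems on $\IR^n$, $n\ge3$, whose solutions each approach the equilibrium at rate $O(\beta(t))$. Here $\beta(t)\ge t^{-2}$ is nonincreasing, and the constant may depend on the solution. We prove that one modification works for all these systems if and only if $\beta$ is integrable, in which case a continuous scaling of the field suffices. Otherwise, there is a single random system on which every modification fails almost surely. We also show that no modification works for all smooth gradient systems on $\IR^n$, $n\geq 3$, with a globally asymptotically stable equilibrium.
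\end{abstract}

\section{Introduction}
Finite-time stability (FTS) \cite{bhat} and fixed-time stability (FxTS) \cite{polyakov} are often obtained by scaling a system $\dot x=f(x)$ that converges only asymptotically. This was done for gradient flows in \cite{cortes,gp} and for proximal dynamics in \cite{gbgb}. The authors in \cite{oj} showed that scaling yields FTS for every globally Lipschitz, globally exponentially stable system. Recently, Garg \cite{garg} proposed that global asymptotic stability (GAS) is itself equivalent to FTS and FxTS under a suitable transformation, and studied the dynamics
\begin{align}\label{eq:garg}
\dot x=\big(\|f(x)\|^{-p}+\|f(x)\|^{-q}\big)f(x)
\end{align}
with $q<0<p<1$. The proof of FxTS in \cite[Theorem 4]{garg} uses a definiteness condition on the Jacobian of $f$, which makes $\|f\|$ decay exponentially along the original solutions. All these modifications evaluate $f$ only at the current state. In particular, they do not need the location of the equilibrium, which in optimization is the unknown.

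How slowly may the original system converge before such results become impossible? For scalings there is an elementary obstruction. The solutions of $\dot z=(\mathrm i-|z|)z$, $z\in\mathbb C$, decay like $1/t$ along orbits of infinite length, and scaling preserves orbits. This says little about other modifications, since rotating the same field by a right angle makes it exponentially stable. One could also use Newton directions, momentum, probing signals or memory. Moreover, GAS becomes exponential stability after a continuous change of coordinates, at least for $n\ne4,5$ \cite{gsw}. The limitations known to us concern the path length of one particular flow \cite{ryu}, the gains needed for prescribed-time convergence \cite{aal}, or the exponential rates of gradient-based dynamics \cite{mj}. They do not exclude a universal passage from GAS to FTS.

We answer the question for all \textit{causal} modifications, meaning those that know $f$ only along the path already traveled. Our main result, Theorem \ref{thm:main}, concerns globally Lipschitz $C^1$ GAS systems in dimension $n\ge3$ whose solutions each converge at rate $O(\beta)$, with $\beta(t)\ge t^{-2}$ nonincreasing. Some causal modification reaches the equilibrium of every such system in finite time exactly when $\int_1^\infty\beta<\infty$, and then a scaling does so. For example, \eqref{eq:garg} with $p>1/\nu$ handles the rate $t^{-\nu}$ when $\nu>1$, whereas nothing handles the rates $1/t$ or $1/(t\ln t)$. Thus, in terms of these rates, the scaling approach of \cite{oj,garg} cannot be improved upon. Theorem \ref{thm:grad} shows that, with no rate assumed, failure also occurs for $C^\infty$ gradient systems.

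We hide the equilibrium at the end of a thin random tube. This idea comes from query lower bounds for fixed and stationary points \cite{hpv,vavasis,bm}. The proof that the tube must be explored in order follows the pattern of \cite{nemirovski}, and packing bounds on the length of a search path appear in \cite{cg}. The new difficulty is that the system's own solutions must find the equilibrium quickly, while motion along a hidden tube of a Lipschitz field is very slow. We let the solutions bypass the tube. They are gathered onto a long spiral, where one small hidden perturbation aims them at the end of the tube.

Section \ref{sec:prelim} defines the model. Section \ref{sec:block} constructs one block of the example, Section \ref{sec:main} nests these blocks to prove the theorems, and Section \ref{sec:concl} lists what remains open.

\section{Mathematical Preliminaries}\label{sec:prelim}
\textit{Notations}: We write $\|\cdot\|$ for the Euclidean and operator norms, $B(c,r)$ for a closed ball, and $e_1,\dots,e_n$ for the standard basis. For $x\ne0$, let $\rho=\|x\|$ and $\theta=x/\rho$. Smooth means $C^\infty$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1/2]$, is positive on $(-\infty,1)$, and vanishes on $[1,\infty)$. Constants denoted by $C$ depend only on $n$ and on fixed functions such as $\chi$.

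We study the system
\begin{align}\label{eq:sys}
\dot x=f(x),\qquad x\in\IR^n.
\end{align}
An equilibrium $x^*$ is GAS if it is Lyapunov stable and attracts every solution. It is FTS if, in addition, every solution reaches it in finite time. We do not place $x^*$ at the origin, because its location is not given.

\begin{Definition}
A \textit{rate} is a nonincreasing function $\beta:[1,\infty)\to\IR$ with $\beta(t)\ge t^{-2}$. The class $\mathcal F_\beta$ consists of the globally Lipschitz $C^1$ fields $f$ for which \eqref{eq:sys} has a GAS equilibrium $x^*$ and every solution satisfies $\|x(t)-x^*\|=O(\beta(t))$ as $t\to\infty$. The implied constant may depend on the solution.
\end{Definition}

\begin{Definition}\label{def:causal}
Let $\mathcal F$ be a class of vector fields, or of scalar potentials, on $\IR^n$. A \textit{causal modification} on $\mathcal F$ assigns to each $f\in\mathcal F$ a continuous curve $\gamma_f:[0,\infty)\to\IR^n$ such that
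\begin{enumerate}
\item $\gamma_f(0)$ does not depend on $f$;
\item $\gamma_f$ has finite length on bounded time intervals;
\item if $f,g\in\mathcal F$ agree on a neighborhood of $\gamma_f([0,t])$, then $\gamma_g=\gamma_f$ on $[0,t]$.
\end{enumerate}
Let $x^*$ be the equilibrium, or the minimizer, of $f$. The modification \textit{fails} on $f$ if $\gamma_f$ never reaches $x^*$, and either does not converge to $x^*$ or has infinite length.
\end{Definition}

\begin{Remark}
The definition covers every well-posed, forward complete system, possibly time-varying and with auxiliary states or delays, that is driven by $f$ and its derivatives along the path of the state. A prescribed-time design on $[0,T)$ is covered after a fixed change of clock. For such a design, failure means that it cannot converge to $x^*$ as $t\uparrow T$ with bounded, or even integrable, speed.
\end{Remark}

\begin{Lemma}\label{lem:common}
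Let $f,g\in\mathcal F$ agree outside $Z_f\cup Z_g$, where both sets are closed. Let $\tau_f\in[0,\infty]$ be the first time that $\gamma_f$ meets $Z_f$, and define $\tau_g$ likewise. Then $\gamma_f(t)=\gamma_g(t)$ for $t\le\min\{\tau_f,\tau_g\}$.
\end{Lemma}
\begin{proof}
Let $\tau$ be the first time that $\gamma_f$ meets $Z_f\cup Z_g$. By Definition \ref{def:causal} and continuity, the curves agree for $t\le\tau$. If $\tau<\infty$, their common position at time $\tau$ lies in $Z_f$ or in $Z_g$. Hence $\tau\ge\min\{\tau_f,\tau_g\}$.
\end{proof}

\section{New results on hidden equilibria}\label{sec:block}
Let $n\ge3$. A \textit{block} is specified by integers $N$ and $I\ge3$ and real numbers $m_3,\dots,m_I\ge1$, $\mu\in[1/2,1]$ and $S$, subject to
\begin{align}\label{eq:par}
L:=\sum_{i=3}^I2^im_i\le N,\qquad(\ln N)^2\le S\le N.
\end{align}
Set $R=2^{I+2}$, $M=4N$ and $\delta=N^{-25}$. Throughout, $N$ exceeds a sufficiently large constant $C$. Solutions will spend a time of order $m_i$ at radius about $2^i$, and any modification will have to travel a distance of order $L$.

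\textit{The spiral}: Let $m_{I+1}=S$, $m_{I+2}=1$ and $\chi_i(\rho)=\chi(2^{-i}\rho-1)$. Let $a_2(\rho)=\rho-3$, and $a_i(\rho)=\rho/m_i$ for $i\ge3$. Define the radial speed
\begin{align*}
a=\begin{cases}
(\rho-3)\big(1-\chi(4(\rho-3)/\delta)\big)&\rho\le4,\\
\chi_ia_i+(1-\chi_i)a_{i+1}&2^i\le\rho\le2^{i+1},\\
\rho&\rho\ge R,
\end{cases}
\end{align*}
where $2\le i\le I+1$. This function is smooth, with $0\le a\le\rho$ and $|a'|\le C$. It vanishes for $\rho\le3$ and is at least $1/N$ for $\rho\ge4$. Let $J=e_2e_1^T-e_1e_2^T$ and $\psi=(1-\chi_2)\chi_I$, so that $\psi$ is supported in $[6,R/2]$. For $\rho\ge6$, define
\begin{align*}
Q(\rho)=\exp\Big(-J\int_6^\rho\frac{\psi}{a}\Big),\qquad z(\rho)=\rho Q(\rho)e_1,
\end{align*}
and put $v=Q(R)e_1$. Note that $\|Q'\|\le N$.

A \textit{site} is a radius $b=2^i\exp\big(l/(N2^im_i)\big)$, where $3\le i\le I$ and $l$ is an integer with $0\le l\le N2^im_i/3$. There are at least $NL/3$ sites, and the points $z(b)$ are at mutual distance at least $1/(2N)$. Indeed, sites with index $i$ lie in $[2^i,1.4\cdot2^i]$, where $\psi/a=m_i/\rho$. Increasing $l$ by one therefore turns $z(b)$ through the angle $2^{-i}/N$. If the total angle between two such points is at most $\pi$, their distance is at least $2/(\pi N)$. If it is larger, their radii differ by at least $2^i\pi/m_i\ge1/N$. Sites with different indices differ by at least $4$. Hence the balls
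\begin{align*}
D_b=B\big(z(b),1/(8N)\big)
\end{align*}
are at mutual distance at least $1/(4N)$.

\textit{The tube}: A \textit{label} $\omega=(b,\xi_1,\dots,\xi_M)$ consists of a site and $M$ points of the grid
\begin{align*}
\{\delta(l_2e_2+l_3e_3)\;|\;l_2,l_3\in\{0,\dots,N^{15}-1\}\}.
\end{align*}
Put $\xi_0=0$. Let $y_j=\xi_j$ if $j\equiv0,1\pmod4$, and $y_j=\xi_j+e_2/2$ otherwise. Let $\rho_j=1+j/M$ for $0\le j\le M$, and $\rho_{M+1}=4$. Define a smooth function $y$ by $y=0$ for $\rho\le1$, $y=y_M$ for $\rho\ge2$, and
\begin{align*}
y(\rho)=y_{j+1}+\chi\big(M(\rho-\rho_j)\big)(y_j-y_{j+1})
\end{align*}
on $[\rho_j,\rho_{j+1}]$ for $j<M$. The unit vector $u(\rho)=\sqrt{1-\|y(\rho)\|^2}\,e_1+y(\rho)$ satisfies $\|u'\|\le CN$. The tube consists of the pieces
\begin{align*}
P_j=\{x\;|\;\rho_j\le\rho\le\rho_{j+1},\ \|\theta-u(\rho)\|\le\delta\},
\end{align*}
$0\le j\le M$, and we write $P_{\ge j}=P_j\cup\dots\cup P_M$. The equilibrium will be $x_\omega=3u(3)$. On $B(x_\omega,\delta)$ we have $\|\theta-u(3)\|\le2\delta/3$, so this ball lies in $P_M$.

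\begin{Definition}
A family $(F_\omega)$ of functions on $\IR^n$ is \textit{local} if the following hold for all labels $\omega,\omega'$.
\begin{enumerate}
\item If they differ only in their sites $b,b'$, then $F_\omega=F_{\omega'}$ outside $D_b\cup D_{b'}$.
\item If they share $b,\xi_1,\dots,\xi_j$, where $0\le j<M$, then $F_\omega=F_{\omega'}$ outside $D_b\cup P_{\ge j}(\omega)\cup P_{\ge j}(\omega')$.
\end{enumerate}
\end{Definition}

We first show that locality makes $x_\omega$ expensive to reach.

\begin{Lemma}\label{lem:hide}
Fix a causal modification on a class containing a local family $(F_\omega)$, and write $\gamma_\omega=\gamma_{F_\omega}$. Let $\omega$ be uniformly distributed. With probability at least $1/2$, the curve $\gamma_\omega$ either never meets $B(x_\omega,\delta)$, or travels more than $\ell=L/50$ between its first visits to $B(0,R)$ and to $B(x_\omega,\delta)$.
\end{Lemma}
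\begin{proof}
All the $F_\omega$ agree outside $B(0,R)$. By Lemma \ref{lem:common}, the time $t_0$ of the first visit to this ball does not depend on $\omega$, and we may assume $t_0<\infty$. Let $\Delta_\omega$ be the set of $t\ge t_0$ such that $\gamma_\omega$ has length at most $\ell$ on $[t_0,t]$.

We use the following observation twice. Consider a subfamily and closed sets $Z_\omega\subset B(0,R)$ such that $F_\omega=F_{\omega'}$ outside $Z_\omega\cup Z_{\omega'}$ within this subfamily. Choose a member $\omega^*$ whose curve meets its own set last, or never, and let $\Gamma=\gamma_{\omega^*}(\Delta_{\omega^*})$. This is one fixed curve of length at most $\ell$. By Lemma \ref{lem:common}, whenever a member $\gamma_\omega$ meets $Z_\omega$ during $\Delta_\omega$, its first point in $Z_\omega$ lies on $\Gamma$.

First, fix all the $\xi_j$ and take $Z_\omega=D_b$. The curve $\Gamma$ meets at most $1+4N\ell$ of the balls $D_b$. Hence $\gamma_\omega$ meets $D_b$ during $\Delta_\omega$ with probability at most
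\begin{align*}
\frac{1+4N\ell}{NL/3}\le\frac14.
\end{align*}

Next, for $0\le j<M$, say that $\gamma_\omega$ \textit{skips} $P_j$ if it meets $D_b\cup P_{\ge j}$ during $\Delta_\omega$ and its first point in this set lies in $P_{\ge j+1}$. Fix $b,\xi_1,\dots,\xi_j$ and take $Z_\omega=D_b\cup P_{\ge j}$. A skip implies that $P_{\ge j+1}$ meets the corresponding fixed curve $\Gamma$. Cover $\Gamma\cap\{\rho_{j+1}\le\rho\le4\}$ by at most $1+\ell/\delta\le N^{26}$ balls of radius $\delta$ with centers in that set. If $P_{\ge j+1}$ meets the ball with center $w$, then
\begin{align*}
\big\|u(\|w\|)-w/\|w\|\big\|\le CN\delta,
\end{align*}
so $y(\|w\|)$ lies in a fixed disc of radius $CN\delta$. Now $y(\|w\|)$ is a fixed convex combination of at most two of $y_{j+1},\dots,y_M$, and one of them has weight at least $1/2$. Given the others, at most $CN^2$ of its $N^{30}$ values are possible. Thus $P_j$ is skipped with probability at most $CN^{-2}$, and some piece is skipped with probability at most $CMN^{-2}\le1/4$.

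Finally, suppose that $\gamma_\omega$ avoids $D_b$ during $\Delta_\omega$, skips no piece, and meets $P_M$ during $\Delta_\omega$. Then its first point in $P_{\ge j}$ lies in $P_j$ for each $j$, so it visits $P_0,\dots,P_M$ in order during $\Delta_\omega$. For $j<M$, we have $e_2^Tx\le1/8$ on $P_j$ if $j\equiv0\pmod4$, and $e_2^Tx\ge3/8$ if $j\equiv2\pmod4$. The distance traveled is then at least $(2N-1)/4>\ell$, a contradiction.
\end{proof}

Next, we build a local family of Lyapunov functions. Fix a smooth function $\eta$ on $[0,\infty)$ that equals $-\rho$ on $[0,1]$, $(\rho-3)^2/2-3$ on $[5/2,7/2]$, and $\rho$ on $[4,\infty)$. We choose it so that $\eta'<0$ on $[0,3)$, $\eta'>0$ on $(3,\infty)$, and $\eta<\rho$ on $(0,4)$. Let $\phi(\sigma)=(1-\sigma)\chi(\sigma)$, which has $\phi'<0$ on $[0,1)$. With $s=\|\theta-u(\rho)\|^2\in[0,4]$, define
\begin{align*}
\Phi&=\chi(\rho)(1-s/4)+(1-\chi(\rho))\phi(s/\delta^2),\\
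W_\omega&=(1-\Phi)\rho+\Phi\,\eta(\rho),\qquad W_\omega(0)=0.
\end{align*}
For $\rho\ge2$, the vector $u$ is constant. Writing $u^\perp=u-(u^T\theta)\theta$, we obtain there
\begin{align}\label{eq:grad}
\nabla W_\omega&=(1-\Phi+\Phi\eta')\theta-\alpha u^\perp,\\
\alpha&=\frac{2(\rho-\eta)|\phi'(s/\delta^2)|}{\rho\delta^2}\ge0.\nonumber
\end{align}

\begin{Lemma}\label{lem:W}
The functions $W_\omega$ are smooth and form a local family. They satisfy $W_\omega\le\rho$, with equality for $\rho\ge4$. The only critical point of $W_\omega$ is its minimizer $x_\omega$, where $W_\omega=-3$. Moreover, $(x-x_\omega)^T\nabla W_\omega(x)>0$ for $0<\|x-x_\omega\|\le\delta$.
\end{Lemma}
\begin{proof}
For $\rho\le1/2$ we have $W_\omega=-e_1^Tx$, so $W_\omega$ is smooth at the origin and is not critical there. Clearly $W_\omega\le\rho$. Equality holds for $\rho\ge4$, and also for $\rho\ge1$ outside the tube. Since $\xi_1,\dots,\xi_j$ determine $u$ for $\rho\le\rho_j$, the family is local.

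At a critical point we have $0<\rho<4$, so $\eta<\rho$, and the derivative of $\Phi$ along the sphere must vanish. This requires $s=0$, $s=4$ or $\partial\Phi/\partial s=0$. In the last two cases $\Phi=0$. As $0\le\Phi\le1$, this gives $\nabla\Phi=0$ and $\nabla W_\omega=\theta\ne0$. If $s=0$, then $\Phi=1$, $\nabla\Phi=0$ and $\nabla W_\omega=\eta'(\rho)\theta$, which vanishes only at $x_\omega$.

On $B(x_\omega,\delta)$, put $\zeta=\rho-3$ and $\sigma=s/\delta^2\le4/9$. Then $\Phi=1-\sigma$, $\eta'=\zeta$, $\alpha\ge2/\delta^2$ and $\|u^\perp\|^2\ge s/2$. Also, $x-x_\omega=(\zeta+3s/2)\theta-3u^\perp$. Using \eqref{eq:grad} and $|\zeta|\le\delta$, we get
\begin{align*}
(x-x_\omega)^T\nabla W_\omega&\ge(\zeta+3s/2)(\sigma+\Phi\zeta)+3\sigma\\
&\ge\zeta^2/2+\sigma,
\end{align*}
which is positive for $x\ne x_\omega$.
\end{proof}

\textit{The vector field}: Let $A$ be the skew-symmetric generator of the smallest planar rotation with $e^Ae_1=u(3)$. Then $\|A\|=\arcsin\|\xi_M\|\le3N^{-10}$. The perturbation that aims the solutions is
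\begin{align*}
K(x)&=\kappa_0(x)\,Q(\rho)AQ(\rho)^Tx,\\
\kappa_0(x)&=a(\rho)N^4\big|\chi'(N^4(\rho-b))\big|\,\chi\big(8N\|x-z(b)\|\big).
\end{align*}
It is smooth, since $\chi'\le0$, and is supported in $D_b$. Fix a smooth $\psi_0\ge0$ supported in $[1,3/2]$ with $\int\psi_0(t)\,dt/t=1$. As there are finitely many labels, we can choose one $\epsilon>0$ such that $\epsilon\chi(\rho-4)\nabla W_\omega$ is $1$-Lipschitz for all of them. Define
\begin{align}\label{eq:g}
\tilde g_\omega={}&-a(\rho)\theta-\epsilon\chi(\rho-4)\nabla W_\omega\nonumber\\
&+\psi_0(2\rho/R)\rho\big(v-(v^T\theta)\theta\big)+\psi(\rho)Jx+K(x).
\end{align}
The last three terms are tangent to the spheres $\rho=\text{const}$ and vanish for $\rho\le6$. With $\kappa=\chi(\|x-x_\omega\|/\delta)$, set
\begin{align*}
g_\omega=(1-\kappa)\tilde g_\omega+\kappa\mu(x_\omega-x).
\end{align*}
We also define the \textit{exceptional cap} $E$ and the times $d_i$ by
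\begin{align*}
E&=\{x\;|\;\rho=R,\ \|\theta+v\|\le e^{-S/2}\},\\
d_i&=3\Big(S+\sum_{j=i}^Im_j\Big),\qquad3\le i\le I+1.
\end{align*}

\begin{Lemma}\label{lem:g}
The fields $g_\omega$ are smooth, form a local family, and have the following properties.
\begin{itemize}
\item[(i)] $\|\nabla g_\omega\|\le C$. Further, $g_\omega=-x$ for $\rho\ge R$, and $g_\omega=\mu(x_\omega-x)$ on $B(x_\omega,\delta/2)$.
\item[(ii)] The point $x_\omega$ is GAS for $\dot x=g_\omega(x)$.
\item[(iii)] If $\|x(0)\|=R$ and $x(0)\notin E$, then $\|x(t)\|\le2^i$ for $t\ge d_i$, and $x(t)\in B(x_\omega,\delta/2)$ for $t\ge d_3$.
\end{itemize}
\end{Lemma}
\begin{proof}
The label enters only through $W_\omega$, through $K$, and inside $B(x_\omega,\delta)\subset P_M$. The site enters only through $K$. This gives locality.

(i) On $D_b$ we have $a\le\rho\le2N$, so $\kappa_0\le CN^5$ and $\|\nabla\kappa_0\|\le CN^9$. With $\|Q'\|\le N$, this gives $\|\nabla K\|\le CN^{10}\|A\|\le C$. The other terms in \eqref{eq:g} have derivatives bounded by $C$, since $|a'|$, $a/\rho$ and $\rho|\psi'|$ are bounded and the third term is a rescaled, rotated copy of a fixed field. As $\tilde g_\omega(x_\omega)=0$, we have $\|\tilde g_\omega\|\le C\delta$ on the support of $\kappa$, where $\|\nabla\kappa\|\le C/\delta$. Hence $\|\nabla g_\omega\|\le C$. The two identities are immediate.

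(ii) For $\rho\ge4$ we have $\dot W_\omega=\dot\rho\le-a<0$. For $\rho\le4$,
\begin{align*}
\tilde g_\omega^T\nabla W_\omega=-a\,\theta^T\nabla W_\omega-\epsilon\|\nabla W_\omega\|^2.
\end{align*}
Here $a=0$ for $\rho\le3$, and $\theta^T\nabla W_\omega\ge0$ for $\rho\ge3$ by \eqref{eq:grad}. Lemma \ref{lem:W} now shows that $g_\omega^T\nabla W_\omega<0$ for $x\ne x_\omega$. Thus $W_\omega+3$ is a radially unbounded strict Lyapunov function.

(iii) We follow the solution inward, using $\dot\rho=-a$ for $\rho\ge6$. On $R/2\le\rho\le R$, the angle $\varphi$ between $\theta$ and $v$ obeys $\dot\varphi=-\psi_0(2\rho/R)\sin\varphi$. On the support of this coefficient $a=\rho/S$, so its time integral is $S$. Thus $\tan(\varphi/2)$ is multiplied by $e^{-S}$. Initially $\tan(\varphi/2)\le2e^{S/2}$, because $x(0)\notin E$. At $\rho=R/2$, \eqref{eq:par} therefore gives
\begin{align*}
\|\theta-v\|\le4e^{-S/2}\le\delta/12.
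\end{align*}

On $6\le\rho\le R/2$, the vector $\vartheta=Q(\rho)^T\theta$ obeys $\dot\vartheta=\kappa_0A\vartheta$. It starts at a point $\vartheta_0$ with $\|\vartheta_0-e_1\|\le\delta/12$. Since $\int\kappa_0\,dt\le\int|\chi'|=1$, we have $\|\vartheta-e_1\|\le4N^{-10}$ throughout. While $b\le\rho\le b+N^{-4}$, it follows that
\begin{align*}
\|x-z(b)\|\le N^{-4}+2N(N^{-3}+4N^{-10})\le\frac1{16N}.
\end{align*}
So the last factor of $\kappa_0$ equals $1$ there, and $\int\kappa_0\,dt=1$. At $\rho=6$ we obtain $\theta=e^A\vartheta_0$, and hence $\|\theta-u(3)\|\le\delta/12$.

On $3\le\rho\le6$, the tangential part of $g_\omega$ is a nonnegative multiple of $u^\perp$ by \eqref{eq:grad}, so $\|\theta-u(3)\|$ does not increase. Also, $\dot\rho\le-(\rho-3)/2$ on $[3+\delta/4,4]$. When $\rho=3+\delta/4$, we have $\|x-x_\omega\|\le\delta/4+3\delta/12=\delta/2$, and the solution remains in this ball.

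Crossing $[2^j,2^{j+1}]$ takes time at most $m_j+m_{j+1}$ for $j\ge3$. Hence the radius $2^i$ is reached by time $2+2d_i/3\le d_i$. The passage from $\rho=8$ to $\rho=3+\delta/4$ takes at most $4+m_3+2\ln(4/\delta)$, which is at most $d_3/3-2$ by \eqref{eq:par}.
\end{proof}

\section{Convergence analysis for modified dynamics}\label{sec:main}
We now nest infinitely many blocks. Block $k$ has deterministic parameters, marked by the subscript $k$. Its label $\omega_k$ is uniformly distributed, and the labels are independent. The block is placed by a similarity $\Sigma_k(x)=c_k+r_kO_kx$. Here $r_k>0$ is deterministic, $O_k$ is orthogonal and depends only on earlier labels, $c_1=0$, and $c_{k+1}=\Sigma_k(x_{\omega_k})$. Put
\begin{align*}
B_k=B(c_k,r_kR_k),\qquad Z_k=B(c_{k+1},r_k\delta_k)\subset B_k.
\end{align*}
We require $B_{k+1}\subset\mathrm{int}(Z_k)$, so that the balls shrink to a point $x^*$.

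\begin{Lemma}\label{lem:sum}
Let $F\in\mathcal F$ depend on the labels and have equilibrium, or minimizer, $x^*$. Suppose that, for each $k$, it agrees outside $Z_k$ with some $F_k\in\mathcal F$ that depends only on $\omega_1,\dots,\omega_k$. Suppose that, with the earlier labels fixed, $F_k\circ\Sigma_k$ is a local family in $\omega_k$. If $\sum_kr_kL_k=\infty$, then every causal modification on $\mathcal F$ fails on $F$ almost surely.
\end{Lemma}
\begin{proof}
Let $\ell_k=r_kL_k/50$. Let $X_k=1$ if $\gamma_{F_k}$ never meets $Z_k$ or travels more than $\ell_k$ between its first visits to $B_k$ and to $Z_k$, and let $X_k=0$ otherwise. Then $X_k$ depends only on $\omega_1,\dots,\omega_k$. By Lemma \ref{lem:hide}, applied in the coordinates of block $k$, it equals $1$ with probability at least $1/2$ given the earlier labels. Therefore
\begin{align*}
\mathbb E\exp\Big(-\sum_k\ell_kX_k\Big)\le\prod_k\frac{1+e^{-\ell_k}}2=0,
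\end{align*}
and $\sum_k\ell_kX_k=\infty$ almost surely. By Lemma \ref{lem:common}, $\gamma_F$ and $\gamma_{F_k}$ agree until they first meet $Z_k$. If $\gamma_F$ reaches or converges to $x^*$, it first enters the nested balls $B_1,Z_1,B_2,Z_2,\dots$ in this order. In doing so it travels at least $\sum_k\ell_kX_k=\infty$, which cannot happen in finite time.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{thm:main}
Let $n\ge3$ and let $\beta$ be a rate. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\int_1^\infty\beta(t)\,dt<\infty$.
\item[(ii)] There is a locally Lipschitz $h:(0,\infty)\to(0,\infty)$, with $s/h(s)\to0$ as $s\to0$, such that for every $f\in\mathcal F_\beta$ the point $x^*$ is FTS for the continuous system
\begin{align}\label{eq:scaled}
\dot x=\begin{cases}f(x)/h(\|f(x)\|)&f(x)\ne0,\\0&f(x)=0.\end{cases}
\end{align}
\item[(iii)] Some causal modification on $\mathcal F_\beta$ reaches $x^*$ in finite time for every $f\in\mathcal F_\beta$.
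\end{itemize}
If (i) is false, there is a random $f\in\mathcal F_\beta$, smooth away from $x^*$, on which every causal modification on $\mathcal F_\beta$ fails almost surely.
\end{Theorem}
\begin{proof}
Assume (i). By dominated convergence, there are $0<\epsilon_j\le2^{-j}$ with $\int_1^\infty\min\{\beta,\epsilon_j\}\le2^{-j}$. Let
\begin{align*}
h(s)=s+\sum_{j\ge1}\min\{s,\epsilon_j\}.
\end{align*}
This function is increasing and concave, $h(s)/s\to\infty$ as $s\to0$, and $h\circ\beta$ is integrable. As in \cite{gbgb,oj}, the solutions of \eqref{eq:scaled} away from $x^*$ are time changes of those of \eqref{eq:sys}. Hence Lyapunov stability is preserved, no solution leaves $x^*$, and solutions are unique in forward time. The orbit of a solution $x(\cdot)$ of \eqref{eq:sys} is traversed in time
\begin{align}\label{eq:time}
\int_0^\infty h\big(\|f(x(t))\|\big)\,dt.
\end{align}
This is finite, since $\|f(x(t))\|=O(\beta(t))$ and $h(cs)\le ch(s)$ for $c\ge1$. Thus (ii) holds. Forward uniqueness holds for any $h$ as in (ii) and makes \eqref{eq:scaled} a causal modification, so (ii) implies (iii). It remains to prove the last assertion, which also shows that (iii) implies (i).

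\textit{Step 1: Parameters.} Let $\int_1^\infty\beta=\infty$. The rate $\min\{\beta,1/t\}$ is not integrable either. Otherwise, being monotone, it would be $o(1/t)$ and hence eventually equal to $\beta$. So we may assume $t^{-2}\le\beta(t)\le t^{-1}$.

Split the intervals $[2^{2^j},2^{2^{j+1}}]$ into eight classes according to $j$ modulo $8$. The integral of $\beta$ over some class diverges. This gives powers of two $T_k$, with $T_1$ as large as we wish, such that
\begin{align*}
T_{k+1}=T_k^{256},\quad w_k:=\int_{T_k}^{T_k^2}\beta,\quad\sum_kw_k=\infty.
\end{align*}
Choose $\lambda_k\to0$ with $\lambda_1=1$, $\lambda_{k+1}/\lambda_k\in\{1/2,1\}$ and $\sum_k\lambda_kw_k=\infty$. To do so, halve $\lambda_k$ each time the partial sum has grown by at least one. Note that $1/\lambda_{k+1}\le2^k\le\log_2T_k$.

For block $k$, write $T=T_k$ and take
\begin{align*}
&r_k=T^{-5},\quad2^I=T^4,\quad N=T^6,\quad S=T^{1/4},\\
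&\mu=\lambda_{k+1}/\lambda_k,\quad m_i=1+\lambda_k|\Theta_i|/3,
\end{align*}
where $|\Theta_i|$ is the length of the interval
\begin{align*}
\Theta_i=\{t\in[T,T^2]\;|\;2^ir_k\le\beta(t)<2^{i+1}r_k\}.
\end{align*}
Since $T^{-4}\le\beta\le T^{-1}$ on $[T,T^2]$, the sets $\Theta_3,\dots,\Theta_I$ partition this interval. We have $L_k\le2T^4+T^6/3\le N$, so \eqref{eq:par} holds. Also, $r_kL_k\ge\lambda_kw_k/6$, and hence $\sum_kr_kL_k=\infty$. The radius of $B_k$ is $4/T_k$, and that of $B_{k+1}$ is less than $r_k\delta_k/2=T_k^{-155}/2$.

\textit{Step 2: The field.} Let $f_0=-x$. Define $f_k=f_{k-1}$ outside $B_k$, and
\begin{align*}
f_k(\Sigma_k(x))=\lambda_kr_kO_k\,g_{\omega_k}(x),\qquad\|x\|\le R_k.
\end{align*}
By Lemma \ref{lem:g} and induction, $f_{k-1}=\lambda_k(c_k-x)$ on a neighborhood of $B_k$. So $f_k$ is smooth and $C$-Lipschitz, and has the GAS equilibrium $c_{k+1}$. Its solutions eventually converge exponentially, so $f_k\in\mathcal F_\beta$.

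To choose $O_k$, let $E_k\subset\partial B_k$ denote the image under $\Sigma_k$ of the exceptional cap. Follow the solution of $\dot x=f_{k-1}(x)$ from $e_1\notin B_1$ until it enters $B_k$. Choose $O_k$ so that the entry point has $\|\theta+v_k\|=2e^{-S_k/2}$ in the coordinates of block $k$. This point is not in $E_k$, but all of $E_k$ lies within distance $3e^{-S_k/2}$ of it.

Let $f=\lim_kf_k$. Then $f=f_k$ outside $B_{k+1}$, and $f(x^*)=0$ because $f_k(c_{k+1})=0$ and $c_k\to x^*$. The field $f$ is $C$-Lipschitz, smooth away from $x^*$, and $C\lambda_k$-Lipschitz on $B_k$. Since $\lambda_k\to0$, it is $C^1$, with $\nabla f(x^*)=0$. Each $B_k$ is a forward invariant neighborhood of $x^*$, and every solution enters it by Lemma \ref{lem:g}(ii). Hence $x^*$ is GAS.

\textit{Step 3: Each solution meets finitely many caps.} For a nonconstant solution, let $t_k$ be the time at which it enters $B_k$. Suppose that it enters through $\partial B_k\setminus E_k$. By Lemma \ref{lem:g}, after a further time $d_3/\lambda_k$ it is in $B(c_{k+1},r_k\delta_k/2)$. There it approaches $c_{k+1}$ at the exponential rate $\lambda_{k+1}$ until it enters $B_{k+1}$. Thus
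\begin{align*}
t_{k+1}-t_k\le\frac{d_3}{\lambda_k}+\frac{\ln T_{k+1}}{\lambda_{k+1}}\le T_k^3.
\end{align*}
If the solution meets only finitely many caps, summing gives
\begin{align}\label{eq:tk}
t_k\le2T_{k-1}^3\le T_k^{1/8}\quad\text{for all large }k.
\end{align}

The solution from $e_1$ meets no cap, so \eqref{eq:tk} applies to it. Now flow backward from a point of $E_k$ for the time $t_k$ of this reference solution. By Gr\"onwall's inequality, for large $k$, every full orbit that meets $E_k$ passes within
\begin{align*}
3\exp\big(CT_k^{1/8}-T_k^{1/4}/2\big)
\end{align*}
of $e_1$. This bound tends to zero, and the part of an orbit outside $B_1$ is a single ray. An orbit that meets infinitely many caps would therefore be the orbit of $e_1$, which meets none. Hence every nonconstant solution meets finitely many caps and satisfies \eqref{eq:tk}.

\textit{Step 4: The rate.} Fix a nonconstant solution and a large $k$, and write $T=T_k$. For $3\le i\le I+1$, \eqref{eq:tk} gives
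\begin{align*}
t_k+\frac{d_i}{\lambda_k}&\le T^{1/8}+\frac{3(S+I)}{\lambda_k}+\sum_{j=i}^I|\Theta_j|\\
&\le\sqrt T+\sum_{j=i}^I|\Theta_j|=:s_i.
\end{align*}
Let $t\in[t_k,t_{k+1}]$. We apply Lemma \ref{lem:g}(iii) in three cases.
\begin{itemize}
\item If $t<s_{I+1}=\sqrt T$, then $\beta(t)\ge1/T$. Both $x(t)$ and $x^*$ lie in $B_k$, so $\|x(t)-x^*\|\le8/T$.
\item If $s_{i+1}\le t<s_i$, then $\|x(t)-c_k\|\le2^{i+1}r_k$, so $\|x(t)-x^*\|\le3\cdot2^ir_k$. The set $\Theta_i\cup\dots\cup\Theta_I$ is a nonempty interval starting at $T$, and its right endpoint exceeds $s_i$. By monotonicity, $\beta(t)\ge2^ir_k$.
\item If $t\ge s_3$, then $\|x(t)-x^*\|\le r_k\delta_k=T^{-155}$. Since $t\le2T^3$, we have $\beta(t)\ge T^{-6}/4$.
\end{itemize}
Thus $\|x(t)-x^*\|\le8\beta(t)$ for all large $t$, and $f\in\mathcal F_\beta$ for every choice of the labels. Lemma \ref{lem:sum} with $F_k=f_k$ completes the proof.
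\end{proof}

\begin{Remark}
The dynamics \eqref{eq:garg} is \eqref{eq:scaled} with $h(s)=(s^{-p}+s^{-q})^{-1}\le s^p$. If the solutions are $O(t^{-\nu})$ and $p\nu>1$, then \eqref{eq:time} is finite. So \eqref{eq:garg}, with $p$ close enough to one, gives FTS for every power rate for which any causal modification can. In the other direction, no causal modification gives FTS, let alone FxTS, if the hypotheses of \cite[Theorem 4]{garg} are replaced by GAS alone and $n\ge3$.
\end{Remark}

\begin{Remark}
The assumption $n\ge3$ is needed. In the plane, classical bisection by winding numbers (see, e.g., \cite{hpv}) gives (iii) for every rate. A planar GAS equilibrium has index one \cite[Theorem 52.1]{kz}, so tracing the boundary of a square reveals whether it contains $x^*$. Trace concentric squares of doubling size until one does, and then quarter repeatedly, stopping if a zero of $f$ is met. The resulting path ends at $x^*$ and has finite length.
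\end{Remark}

The field in Theorem \ref{thm:main} uses rotation, and we have only shown it to be $C^1$ at $x^*$. Our last result concerns gradient fields, the setting of \cite[Theorem 5]{garg}. It shows that neither feature is needed when no rate is prescribed. Let $\mathcal G$ be the class of smooth, radially unbounded functions $V:\IR^n\to\IR$ with bounded Hessian and exactly one critical point. This point is GAS for $\dot x=-\nabla V(x)$. A causal modification on $\mathcal G$ may use the values of $V$ as well as its derivatives.

\begin{Theorem}\label{thm:grad}
For $n\ge3$, there is a random $V\in\mathcal G$ on which every causal modification on $\mathcal G$ fails almost surely.
\end{Theorem}
\begin{proof}
For block $k$, take $I=3$, $m_3=N_k/8$, $S=N_k$, $\mu=1$, $r_k=1/N_k$, and let $O_k$ be the identity. Then $r_kL_k=1$. Put $W_k=W_{\omega_k}\circ\Sigma_k^{-1}$, $U_1=\IR^n$ and $U_{k+1}=\mathrm{int}(Z_k)$. Given $N_k$, use Lemma \ref{lem:W} to choose $\epsilon_k\in(0,1)$, and then $N_{k+1}$, such that for all labels
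\begin{align*}
B_{k+1}\subset G_k:=\{W_k\le-3+\epsilon_k\}\subset U_{k+1}.
\end{align*}
We have $U_k=\{W_k<\bar w_k\}$, where $\bar w_1=\infty$ and $\bar w_k=r_{k-1}\delta_{k-1}/r_k>R_k$ for $k\ge2$. Choose smooth functions $H_k$, independent of the labels, with $H_k'>0$ on $(-3+\epsilon_k,\bar w_k)$ and $H_k'=0$ elsewhere. Require $H_1(w)=w^2$ for $w\ge4$. For $k\ge2$, require $H_k=0$ on $[\bar w_k,\infty)$, and scale $H_k$ so that $\|H_k\circ W_k\|_{C^k}\le2^{-k}$ for all labels. Then
\begin{align*}
V=\sum_{k\ge1}H_k\circ W_k
\end{align*}
is smooth, and it is a positive multiple of $\|x\|^2$ outside a ball.

The gradient of term $k$ is nonzero exactly on $U_k\setminus G_k$. Each $x\ne x^*$ lies in some $U_k\setminus U_{k+1}$. There, term $k$ has nonzero gradient, and the only other term that can contribute is term $k-1$, when $k\ge2$. If $x\in B_k\subset G_{k-1}$, that term has zero gradient. If $x\notin B_k$, the gradient of term $k$ is a positive multiple of $x-c_k$, and that of term $k-1$ has nonnegative inner product with $x-c_k$ by Lemma \ref{lem:W}. Hence $\nabla V(x)\ne0$. So $V\in\mathcal G$, with minimizer $x^*$.

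Let $F_k\in\mathcal G$ be obtained from $V$ by giving all labels after $\omega_k$ fixed values. The terms after the $k$th vanish outside $Z_k\subset\Sigma_k(P_M)$, no term depends on a site, and the terms before the $k$th do not depend on $\omega_k$. Thus $F_k=V$ outside $Z_k$, and $F_k\circ\Sigma_k$ is local in $\omega_k$. Lemma \ref{lem:sum} now applies.
\end{proof}

\section{Conclusions}\label{sec:concl}
For the classes $\mathcal F_\beta$ in dimension at least three, integrability of the rate decides whether a causal modification can turn asymptotic convergence into finite-time convergence. Whenever this is possible, a memoryless continuous scaling achieves it. Our rate holds for every solution, but we do not obtain it uniformly in the initial condition, because solutions that enter an exceptional cap may be delayed. The threshold under a uniform decay bound remains open. So do the thresholds for fields with more than one derivative and for gradient fields, since Theorem \ref{thm:grad} gives no rate.

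\end{document}
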